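# The Storage Capacity of Noisy Deep Neural Networks Is ½ log₂(1+SNR) Bits per Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many labels a feedforward network can store when its units are noisy. Suppose that activations lie in $[-1,1]$, every pre-activation carries standard Gaussian noise, and the weight vector of every unit has norm at most $B$. We prove that no architecture, whatever its depth, stores more than $\frac12\log_2(1+B^2)$ bits per weight, and that this rate is asymptotically attained for every $B$ and every strictly increasing activation. Capacity is therefore linear in the number $d$ of weights, whereas it is superlinear without noise. For sigmoid belief networks, we show that the capacity is of order $d\log\min\{B,d\}$. We also obtain covering numbers that depend on the size of the network only through a factor $d$. These results give the optimal sample complexity of belief networks, and the optimal depth of narrow belief networks with polynomially bounded weights.

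## I. Introduction

The amount of information that a weight can hold is one of the oldest questions in the theory of neural networks. For a single threshold unit, the answer is a constant number of labels per weight [1], [2]. Multilayer networks behave differently. The largest VC dimension of a threshold network with $d$ weights is of order $d\log d$ [3]–[5]. Piecewise linear networks gain a further factor of about the depth [6], and sigmoid networks reach $\Omega(d^2)$ [7].

These lower bounds assume exact arithmetic. However, units are noisy in analog hardware, in the brain, and by design in sigmoid belief networks [8]. Noise is known to reduce capacity [9]. The closest results are those of Fathollah Pour and Ashtiani [10], [11]. They add Gaussian noise after each sigmoid activation, allow unbounded weights, and obtain logarithmic covering numbers of order $\tilde O(d)$. Their covers are composed layer by layer, so the hidden logarithm grows with the network. The same loss occurs if we round the weights of a belief network, or view it as a mixture of threshold networks. To our knowledge, it has remained open whether superlinear capacity survives at a fixed signal-to-noise ratio, and what the capacity per weight is if it does not.

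In this paper, we answer both questions. At a fixed signal-to-noise ratio, capacity is linear in $d$. For Gaussian noise and strictly increasing activations, the constant is exactly the capacity of the Gaussian channel. Table I compares these results with the earlier ones.

**Table I.** Labels stored per weight by the best architecture with $d$ weights. Here $L$ is the depth, $\delta$ is the training error, and $H$ is the binary entropy.

| Reference | Units | Noise | Labels per weight |
|---|---|---|---|
| [3]–[5] | threshold | none | $\Theta(\log d)$ |
| [6] | ReLU | none | $\Omega(L\log(d/L))$ |
| [7] | sigmoid | none | $\Omega(d)$ |
| [10], [11] | sigmoid, any weights | Gaussian, after activation | $\tilde O(1)$ |
| this paper | threshold, norm $\le B$ | logistic | $\Theta(\log\min\{B,d\})$ |
| this paper | strictly increasing, norm $\le B$ | Gaussian | $\frac{\log_2(1+B^2)}{2(1-H(\delta))}+o(1)$ |

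Our arguments build on several known ideas. Treating noisy *weights* as a communication channel is classical [12]–[14]. The local reparameterization trick [15] turns weight noise into unit noise, and a related identity underlies the PAC-Bayesian analysis in [16]. We use this conversion in reverse. We then split the noise into many identically distributed parts, so that a single part has little influence on the output. This second step removes the depth from the covering numbers.

## II. Preliminaries

An *architecture* is a finite directed acyclic graph consisting of input nodes and of units $1,\dots,N$, listed in topological order. The input $x$ may have any dimension, and its coordinates lie in $[-1,1]$. Unit $i$ receives a vector $a_i\in\mathbb R^{d_i}$, which consists of the values of its parents and a constant $1$. It computes
$$
h_i=\sigma_i(w_i^\top a_i+e_i). \tag{1}
$$
The parameter is $\theta=(w_1,\dots,w_N)$. The number of weights, including biases, is $d=\sum_i d_i$. Weights are not shared. For $B>0$, let
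$$
\Theta_B=\{\theta:\|w_i\|_2\le B\text{ for all }i\}.
$$
The usual scaling, with entries of order $1/\sqrt{d_i}$, corresponds to constant $B$.

The output $Y$ is a fixed measurable function of $(h_1,\dots,h_N)$ with values in a finite set $\mathcal Y$, where $|\mathcal Y|\ge2$. We write $p_\theta(\cdot\mid x)$ for its law. Two assumptions hold throughout.

**Assumption 1** (Bounded activations). Each $\sigma_i:\mathbb R\to[-1,1]$ is measurable.

**Assumption 2** (Unit noise). The variables $e_i$ are independent. They are all standard Gaussian or all standard logistic.

Noise of scale $\tau$ is covered by rescaling the activations and replacing $B$ with $B/\tau$. Thus $B^2$ plays the role of the signal-to-noise ratio.

A *step unit* has activation $\mathbb 1[t>0]$. A *$\sigma$-network* has Gaussian noise and activation $\sigma$ at every unit, except for one step unit that gives the output. A *belief network* has logistic noise and only step units, and it outputs the values of designated units. Each of its units fires with probability $1/(1+e^{-w_i^\top a_i})$, as in [8].

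The binary entropy $H(\delta)$ is measured in bits. The divergence $\mathrm{KL}$ and the mutual information $I$ are measured in nats. The letters $c$ and $C$ denote positive universal constants whose values may vary.

## III. Main Capacity Results

We first define the capacity of a noisy network, and then state the upper and lower bounds.

### A. Problem formalization

A noisy network need not reproduce its labels with certainty, so we allow a training error $\delta\in(0,1/2)$.

**Definition 1.** An architecture with $\mathcal Y=\{0,1\}$ *stores $n$ labels with norm $B$ and error $\delta$* if there are inputs $x_1,\dots,x_n$ with the following property. For every $y\in\{0,1\}^n$, some $\theta\in\Theta_B$ satisfies
$$
\frac1n\sum_{i=1}^n p_\theta(1-y_i\mid x_i)\le\delta .
$$
Let $\mathcal C_\sigma(d,B,\delta)$ be the largest such $n$ over all $\sigma$-networks with at most $d$ weights. Define $\mathcal C_{\rm bel}(d,B,\delta)$ in the same way for belief networks.

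As with the VC dimension, the graph and the inputs are fixed before the labels. All information about the labels must therefore be held in the weights.

### B. Analysis

The first theorem applies to every architecture and every choice of activations.

**Theorem 1.** *If an architecture with $d$ weights stores $n$ labels with norm $B$ and error $\delta$, then*
$$
n\,(1-H(\delta))\le \frac d2\log_2(1+B^2).
$$

In one forward pass, a unit reveals only one noisy scalar, and any error correction must be performed by other noisy units. Nevertheless, the bound is asymptotically exact.

**Theorem 2.** *For every strictly increasing $\sigma:\mathbb R\to[-1,1]$, every $B>0$, and every $\delta\in(0,1/2)$,*
$$
\lim_{d\to\infty}\frac{\mathcal C_\sigma(d,B,\delta)}{d}=\frac{\log_2(1+B^2)}{2\,(1-H(\delta))}.
$$

Theorem 2 includes the hyperbolic tangent and the logistic sigmoid. For binary units, we determine the order of the capacity uniformly in $B$ and $d$.

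**Theorem 3.** *For all $B,d\ge C$,*
$$
c\,d\log\min\{B,d\}\le \mathcal C_{\rm bel}(d,B,1/10)\le C\,d\log\min\{B,d\}.
$$

Hence a belief network reaches the noiseless order $d\log d$ only if its weights grow polynomially with $d$.

The next theorem allows outputs with many bits. For a distribution $\mu$ on the inputs, define
$$
D_\mu(p,q)^2=\mathbb E_{x\sim\mu}\sum_{y\in\mathcal Y}\Big(\sqrt{p(y\mid x)}-\sqrt{q(y\mid x)}\Big)^2 .
$$
This Hellinger distance dominates the average total variation distance. Let $\mathcal N(\epsilon)$ be the least number of $D_\mu$-balls of radius $\epsilon$ that cover $\{p_\theta:\theta\in\Theta_B\}$.

**Theorem 4.** *For every architecture with $d$ weights, every $\mu$, and every $\epsilon>0$,*
$$
\ln\mathcal N(\epsilon)\le d\,\ln\!\Big(1+B^2\big\lceil 8\ln|\mathcal Y|/\epsilon^2\big\rceil^2\Big)+\ln4 .
$$

**Remark 1.** Rounding the units one at a time requires accuracy polynomial in $\epsilon/N$ at each unit, which contributes a term $d\log N$. In Theorem 4, neither the depth nor the width appears inside the logarithm.

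## IV. Proofs of the Capacity Results

### A. Proof of Theorems 1 and 4

We represent $p_\theta$ exactly as an average of networks that have access only to a noisy copy of $\theta$. The first lemma splits the noise. For logistic noise and $M=1$, it is the normal scale mixture of Andrews and Mallows [17].

**Lemma 1.** *For every integer $M\ge1$, there is a positive random variable $V$ with $\mathbb E[1/V]\le M^2$ such that $e_i$ has the law of $\sum_{j=1}^M\sqrt{V_j}\,G_j$. Here the $V_j$ are copies of $V$, the $G_j$ are standard Gaussian, and all are independent.*

*Proof.* For Gaussian noise, take $V=1/M$. For logistic noise, take $V=2\sum_{k\ge1}\Gamma_k/k^2$, where the $\Gamma_k$ are independent gamma variables of shape $1/M$ and scale $1$. The characteristic function of $\sqrt V G$ is
$$
\mathbb E\,e^{-t^2V/2}=\prod_{k\ge1}\Big(1+\frac{t^2}{k^2}\Big)^{-1/M}=\Big(\frac{\pi t}{\sinh\pi t}\Big)^{1/M}.
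$$
Its $M$-th power is the logistic characteristic function. For $u>0$, we have $\sinh u=2\sinh(u/2)\cosh(u/2)\ge ue^{u/2}/2$. Therefore
$$
\mathbb E\frac1V=\int_0^\infty t\,\mathbb E\,e^{-t^2V/2}\,dt\le2\int_0^\infty te^{-\pi t/(2M)}dt=\frac{8M^2}{\pi^2}\le M^2. \qquad\blacksquare
$$

We now move one of the $M$ parts into the weights. Put $K_M=\frac d2\ln(1+M^2B^2)$.

**Lemma 2.** *Fix an architecture, $B$, and $M$. There are conditional laws $q_\xi(\cdot\mid x)$ and a distribution $\Pi$ on their index $\xi$, all independent of $\theta$, with the following property. For each $\theta\in\Theta_B$, there is a distribution $Q_\theta$ such that, for all $x$,*
$$
p_\theta(\cdot\mid x)=\mathbb E_{\xi\sim Q_\theta}\,q_\xi(\cdot\mid x), \tag{2}
$$
$$
\mathrm{KL}(Q_\theta\,\|\,\Pi)\le K_M, \tag{3}
$$
$$
\mathbb E_{\xi\sim Q_\theta}\,\mathrm{KL}\big(q_\xi(\cdot\mid x)\,\|\,p_\theta(\cdot\mid x)\big)\le \frac{\ln|\mathcal Y|}{M}. \tag{4}
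$$

*Proof.* For $i\le N$ and $j\le M$, draw independent variables $V_{ij}\sim V$, $Z_{ij}\sim N(0,I_{d_i})$, and $G_{ij}\sim N(0,1)$. Run the network on $x$ with $e_i=\sum_je_{ij}$, where
$$
e_{ij}=\sqrt{V_{ij}}\left(\frac{Z_{ij}^\top a_i}{\sqrt{d_i}}+\sqrt{1-\frac{\|a_i\|_2^2}{d_i}}\;G_{ij}\right). \tag{5}
$$
This is well defined because $\|a_i\|_2^2\le d_i$.

Condition on all variables of the units before $i$. Then $a_i$ is fixed. The $M$ expressions in parentheses are independent standard Gaussians, and they are independent of the $V_{ij}$. By Lemma 1, $e_i$ has the prescribed law, whatever the past. Hence $Y$ has law $p_\theta(\cdot\mid x)$.

Define
$$
\tilde w_{ij}=w_i+\sqrt{V_{ij}/d_i}\;Z_{ij},\qquad \xi_j=(V_{ij},\tilde w_{ij})_{i\le N}.
$$
The variables $\xi_1,\dots,\xi_M$ are independent. They have a common law $Q_\theta$, which does not depend on $x$. The pre-activation of unit $i$ equals
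$$
\tilde w_{i1}^\top a_i+\sqrt{V_{i1}\big(1-\|a_i\|_2^2/d_i\big)}\;G_{i1}+\sum_{j\ge2}e_{ij}.
$$
This recursion involves $\theta$ only through $\xi_1$. Its remaining random variables are independent of $\xi_1$, and their laws do not depend on $\theta$. Running it with $\xi_1=\xi$ therefore defines a law $q_\xi(\cdot\mid x)$ that does not depend on $\theta$, and (2) follows.

Under $Q_\theta$, the weight vector of unit $i$ given its variance $V$ has law $N(w_i,(V/d_i)I)$. Let $\Pi$ be the product over units in which $V$ has the same law and the weight vector given $V$ has law $N(0,((V+B^2)/d_i)I)$. The conditional divergence for unit $i$ is
$$
\frac{d_i}2\left(\frac{V+\|w_i\|_2^2}{V+B^2}-1+\ln\Big(1+\frac{B^2}V\Big)\right)\le\frac{d_i}2\ln\Big(1+\frac{B^2}V\Big).
$$
Taking expectations, applying Jensen's inequality and Lemma 1, and summing over $i$ proves (3).

Finally, the left side of (4) is $I(\xi_1;Y)$. The construction (5) is symmetric in $j$, and the $\xi_j$ are independent. Thus
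$$
M\,I(\xi_1;Y)=\sum_{j=1}^MI(\xi_j;Y)\le I(\xi_1,\dots,\xi_M;Y)\le\ln|\mathcal Y|. \qquad\blacksquare
$$

Theorem 1 now follows from the argument used for random access codes [18]. Take $M=1$. Let $y$ be uniform on $\{0,1\}^n$, let $\theta(y)$ be a parameter given by Definition 1, and draw $\xi\sim Q_{\theta(y)}$. By (3),
$$
I(y;\xi)\le\mathbb E\,\mathrm{KL}(Q_{\theta(y)}\|\Pi)\le K_1 .
$$
Guess $y_i$ by sampling from $q_\xi(\cdot\mid x_i)$, and let $\delta_i$ be the probability that this guess is wrong. By (2), the average of the $\delta_i$ is at most $\delta$. Independence of the $y_i$, Fano's inequality, and concavity of $H$ give
$$
I(y;\xi)\ge\sum_iI(y_i;\xi)\ge(\ln2)\sum_i\big(1-H(\delta_i)\big)\ge(\ln 2)\,n\,(1-H(\delta)).
$$
This proves Theorem 1.

For Theorem 4, take $M=\lceil8\ln|\mathcal Y|/\epsilon^2\rceil$ and set
$$
A_\theta=\{\xi:D_\mu(q_\xi,p_\theta)\le\epsilon/2\}.
$$
The squared Hellinger distance is at most the KL divergence. By (4) and Markov's inequality, $Q_\theta(A_\theta)\ge1/2$. Applying the data processing inequality to (3) yields
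$$
K_M\ge Q_\theta(A_\theta)\ln\frac1{\Pi(A_\theta)}-\ln2,
$$
so $\Pi(A_\theta)\ge e^{-2K_M}/4$. If $D_\mu(p_\theta,p_{\theta'})>\epsilon$, then $A_\theta$ and $A_{\theta'}$ are disjoint. A family with pairwise distances greater than $\epsilon$ therefore has at most $4e^{2K_M}$ members. A maximal such family is an $\epsilon$-cover. $\blacksquare$

### B. Proof of Theorem 2

We store many codewords in one layer and read them all with a common decoder. The following lemma shows that noisy units of small norm can implement any decoder.

**Lemma 3.** *Let $\sigma$ be strictly increasing and let $B,\eta>0$. Let $T\subset\mathbb R^m$ be finite, and let $g:\mathbb R^m\times\{1,\dots,\ell\}\to\{0,1\}$ be measurable. There are input vectors $\chi_1,\dots,\chi_\ell$ and a $\sigma$-network with parameter in $\Theta_B$ such that the following holds for all $t\in T$ and $p\le\ell$. If $u\sim N(t,I_m)$, then the output on $(\sigma(u_1),\dots,\sigma(u_m),\chi_p)$ equals $g(u,p)$ with probability at least $1-\eta$.*

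*Proof.* Measurable sets can be approximated by finite unions of boxes under the finite measure $\sum_{t\in T}N(t,I_m)$. At a cost of $\eta/2$, we may therefore assume that $g$ is a Boolean function of finitely many comparisons $u_v>\gamma$ and of the indicators of $p$.

Let $\psi(z)=\mathbb E\,\sigma(B\sigma(z)+G)$ with $G\sim N(0,1)$. This function is strictly increasing, so $u_v>\gamma$ if and only if $\psi(u_v)>\psi(\gamma)$. Using disjunctive normal form, we obtain a noiseless three-layer threshold circuit for $g$. Its inputs are the numbers $\psi(u_v)$, the indicators of $p$, and the constant $1$. All its pre-activations can be taken to be nonzero almost surely.

We represent each signal of this circuit by a bundle of $r$ nodes.

- Each indicator, and the constant $1$, is repeated $r$ times in $\chi_p$. The value of such a bundle is its average.
- The signal $\psi(u_v)$ is represented by $r$ units with weight $B$ on $\sigma(u_v)$ and zero bias. The value of this bundle is also its average.
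- Each gate is represented by $r$ units. If their average is $A$, the value of the bundle is $(A-\sigma_-)/(\sigma_+-\sigma_-)$, where $\sigma_\pm$ are the limits of $\sigma$ at $\pm\infty$. The final gate is represented by a single step unit instead.

Each unit of a gate receives $r^{1/4}$ times the affine form of that gate, evaluated at the values of the source bundles. Constant terms are drawn from the constant bundle. Such a unit has $O(r)$ weights of size $O(r^{-3/4})$. Its norm is $O(r^{-1/4})$, which is at most $B$ for large $r$.

Condition on $u$ and let $r\to\infty$. By the law of large numbers, the bundle for $\psi(u_v)$ converges in probability to $\psi(u_v)$. Suppose that the sources of a gate converge to their correct values. The common noiseless pre-activation of its units then tends in probability to $\pm\infty$ with the correct sign. The conditional mean of their average tends to $\sigma_\pm$, and its conditional variance is at most $1/r$. So this bundle also converges to the correct value.

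By induction, the output is correct with probability tending to one. Dominated convergence removes the conditioning on $u$. Since there are finitely many pairs $(t,p)$, one value of $r$ works for all of them. $\blacksquare$

We use three standard facts.

1. *Gaussian channel coding* [19]. Let $R<\frac12\log_2(1+B_0^2)$ and $\eta>0$. For all large $m$, there are at least $2^{mR}$ codewords in $\mathbb R^m$ of squared norm at most $mB_0^2$. Each can be decoded from additive $N(0,I_m)$ noise with error probability at most $\eta$.
2. *Covering codes* [20]. For $\delta_0\in(0,1/2)$, the cube $\{0,1\}^\ell$ is covered by $2^{\ell(1-H(\delta_0))+o(\ell)}$ Hamming balls of radius $\delta_0\ell$.
3. *Hadamard matrices.* Kronecker products give Hadamard matrices of all orders $2^i12^j$. The ratio of consecutive such orders tends to one, because $\log_212$ is irrational.

Fix $B_0<B$, $\delta_0<\delta$, a positive rate $R<\frac12\log_2(1+B_0^2)$, and $0<\eta\le(\delta-\delta_0)/3$. For large $m$, put
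$$
\ell=\Big\lfloor \frac{mR}{1-H(\delta_0)+\eta}\Big\rfloor .
$$
Choose a covering code $\mathcal K\subset\{0,1\}^\ell$ of radius $\delta_0\ell$ with $|\mathcal K|\le2^{mR}$. Assign a distinct channel codeword to each $\kappa\in\mathcal K$.

The channel code limits the power of each codeword, whereas $\Theta_B$ will limit the power of each coordinate. We reconcile the two with cyclic shifts. Let $m'=m+\lceil\log_2m\rceil\lceil\sqrt m\rceil$. For $\kappa\in\mathcal K$ and $q\in\{0,\dots,m-1\}$, define $t(\kappa,q)\in\mathbb R^{m'}$ as follows. Its first $m$ coordinates form the codeword of $\kappa$, shifted cyclically by $q$. The remaining coordinates list the binary digits of $q$ as $\pm B$, each repeated $\lceil\sqrt m\rceil$ times.

Given $u\sim N(t(\kappa,q),I_{m'})$, the signs of the sums over the repetitions recover $q$, except with probability $\lceil\log_2m\rceil e^{-B^2\sqrt m/2}$. This is at most $\eta$ for large $m$. Undoing the shift and decoding then recovers $\kappa$, except with a further probability $\eta$.

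Let $g(u,p)$ be bit $p$ of the recovered word. Lemma 3 provides a decoder network that outputs $\kappa_p$ with probability at least $1-3\eta$, for all $\kappa$, $q$, and $p$. Let $d_0$ be its number of weights.

Let $a^{(1)},\dots,a^{(k)}\in\{-1,1\}^k$ be the columns of a Hadamard matrix. We use the $n=k\ell$ inputs $(a^{(j)},\chi_p)$. The network consists of $m'$ storage units that read $a^{(j)}$, followed by the decoder.

Given labels $(y_{jp})$, choose $\kappa_j\in\mathcal K$ within distance $\delta_0\ell$ of the row $(y_{jp})_{p\le\ell}$. Among the rows that share a word $\kappa$, assign the shifts $q_j=0,1,\dots,m-1,0,1,\dots$ in turn. Put $t_j=t(\kappa_j,q_j)$. Storage unit $v$ has zero bias and weights
$$
w_v=\frac1k\sum_{j=1}^kt_{jv}\,a^{(j)}.
$$
By orthogonality,
$$
w_v^\top a^{(j)}=t_{jv},\qquad\|w_v\|_2^2=\frac1k\sum_{j=1}^kt_{jv}^2 .
$$
For $v>m$, this squared norm equals $B^2$. For $v\le m$, each complete or incomplete cycle of shifts contributes at most $mB_0^2$ to the sum. There are at most $k/m+|\mathcal K|$ cycles. Hence
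$$
\|w_v\|_2^2\le B_0^2\,(1+m|\mathcal K|/k)\le B^2
$$
for all large $k$.

On input $(a^{(j)},\chi_p)$, the pre-activations of the storage units have law $N(t_j,I_{m'})$. The training error is therefore at most $\delta_0+3\eta\le\delta$. The network has $m'(k+1)+d_0$ weights, and $d_0$ does not depend on $k$. By the third fact,
$$
\liminf_{d\to\infty}\frac{\mathcal C_\sigma(d,B,\delta)}d\ge\frac\ell{m'} .
$$
Let $m\to\infty$. Then let $\eta\to0$, $\delta_0\to\delta$, $B_0\to B$, and $R\to\frac12\log_2(1+B^2)$. Theorem 1 supplies the matching upper bound. $\blacksquare$

### C. Proof of Theorem 3

A step unit emits only one bit, so the preceding decoder does not apply. We store permutations instead, following the idea that Maass [4] adapted from Nechiporuk and Lupanov. The following lemma keeps track of the norms in such a construction.

**Lemma 4.** *Let $m=2^b\ge2$, $k\ge m$, and $\lambda>0$. Let $a^{(1)},\dots,a^{(k)}$ be the columns of a Hadamard matrix or, if $k=m$, the standard basis vectors. There is a four-layer architecture with at most $4m$ step units and $16km$ weights that has the following property.*

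*Its input consists of a vector $a^{(j)}$, the binary digits of a number $u\in\{0,\dots,m-1\}$, and a selector in $\{0,1\}^b$. For every table $F(j,u)\in\{0,\dots,m-1\}$, there are weights such that, without noise, the output is bit $p$ of $F(j,u)$ when the selector is the $p$-th basis vector, and is $0$ when the selector is zero. All pre-activations have absolute value at least $\lambda$, and all weight vectors have norm at most $C\lambda m^{3/2}$.*

*Proof.* Any numbers $t_1,\dots,t_k\in[0,m]$ can be written as $t_j=w^\top a^{(j)}$, with $w=\sum_jt_ja^{(j)}/\|a^{(j)}\|_2^2$. In both cases of the lemma, $\|w\|_2\le m^{3/2}$. A unit may thus use a threshold that depends arbitrarily on $j$.

For each $j$, choose a permutation $\pi_j$ of $\{0,\dots,m-1\}$ such that $z\mapsto F(j,\pi_j(z))$ is nondecreasing. The first layer computes
$$
\alpha_z=\mathbb 1[u\ge\pi_j(z)],\qquad\alpha'_z=\mathbb 1[u\ge\pi_j(z)+1]\qquad(0\le z<m).
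$$
Then $\sum_zz(\alpha_z-\alpha'_z)=\pi_j^{-1}(u)$. Let $t_{jv}$ be the number of $z$ with $F(j,\pi_j(z))<v$. The second layer computes
$$
\beta_v=\mathbb 1\Big[\sum_zz(\alpha_z-\alpha'_z)\ge t_{jv}\Big]=\mathbb 1[F(j,u)\ge v]\qquad(1\le v<m).
$$
By telescoping,
$$
\sum_v\big(\mathrm{bit}_p(v)-\mathrm{bit}_p(v-1)\big)\beta_v=\mathrm{bit}_p(F(j,u)).
$$
For each $p$, the third layer tests whether this sum plus coordinate $p$ of the selector is at least $2$. The fourth layer takes the OR of these $b$ tests.

Every test has the form $A\ge A'$ for integers $A$ and $A'$. We implement it with pre-activation $\lambda(2(A-A')+1)$. Apart from the weights on $a^{(j)}$, each unit has $O(m)$ weights of size $O(\lambda m)$, which gives the norm bound. There are $3m+b\le4m$ units, each with at most $k+2m+1\le4k$ weights. $\blacksquare$

For the lower bound in Theorem 3, let $m$ be the largest power of two not exceeding $\min\{B,d\}^{1/3}$. Let $k$ be the largest power of two not exceeding $d/(16m)$, and set $\lambda=\ln(80m)$. For large $B$ and $d$, we have $k\ge m$ and $C\lambda m^{3/2}\le m^3\le B$.

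Apply Lemma 4 with a Hadamard matrix, and add logistic noise. The computation is unchanged unless some $|e_i|\ge\lambda$. This event has probability at most $8me^{-\lambda}=1/10$. The network therefore stores $kmb\ge(d/32)\log_2m$ labels.

For $B\le d$, the upper bound is Theorem 1. For $B>d$, absorb the noise into the biases, so that a belief network becomes a mixture of noiseless threshold networks on the same graph. Every labeling of the stored inputs is then within distance $n/10$ of a labeling computed by such a network. For $n\ge d$, these networks compute at most $(en)^d$ labelings [3]. Hence $2^{n(1-H(1/10))}\le(en)^d$, which gives $n\le Cd\log d$. $\blacksquare$

## V. Generalization Bound and Approximation

We now apply the preceding results to learning from samples and to approximating distributions. The proofs are in the Appendix.

Fix a loss with values in $[0,1]$. Let $R(\theta)$ be its expectation over a fresh example and the noise of the network. Let $\hat R(\theta)$ be its average over $n$ independent training examples, again in expectation over the noise. The *minimax excess risk* of an architecture is the infimum, over all learning algorithms, of the supremum, over data distributions, of the expected risk minus $\inf_{\theta\in\Theta_B}R(\theta)$.

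**Proposition 1.** *For every architecture with $d$ weights,*
$$
\mathbb E\sup_{\theta\in\Theta_B}\big(R(\theta)-\hat R(\theta)\big)\le\frac12\sqrt{\frac{d\ln(1+B^2)}n}.
$$
*For binary classification with the 0–1 loss and $B,d\ge C$, the largest minimax excess risk among belief networks with at most $d$ weights is*
$$
\Theta\left(\min\left\{1,\sqrt{\frac{d\log\min\{B,d\}}n}\right\}\right).
$$

Next, consider networks with no input and with output in $\{0,1\}^s$. We call an architecture *$(B,\epsilon)$-universal* if every distribution on $\{0,1\}^s$ is within total variation distance $\epsilon$ of some $p_\theta$ with $\theta\in\Theta_B$.

Sutskever and Hinton [21] proved that narrow belief networks are universal. Depth of order $2^s/s$ is known to suffice at width $s$ [22], and error bounds for bounded weights at this depth are given in [23].

**Proposition 2.** *Let $s\ge2$ and $0<\epsilon\le1/64$.*

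*(i) If $B\ge1$, every $(B,\epsilon)$-universal architecture satisfies*
$$
d\ge c\,\frac{2^s\log(1/\epsilon)}{\log(Bs/\epsilon)}.
$$

*(ii) Let $\epsilon\ge2^{-s}$, and let $m$ be a power of two with $s\le m\le2^{s/3}$. There is a $(Cm^{5/2},\epsilon)$-universal layered, fully connected belief network of width at most $Cm$ and depth at most*
$$
C\,\frac{2^s\log(1/\epsilon)}{m^2\log m}.
$$

The two parts give the same order for the number of weights whenever $B\ge Cm^{5/2}$ and both $B$ and $1/\epsilon$ are polynomial in $m$. In particular, fix $\epsilon\le 1/64$ and $\alpha\ge3$. At width $Cs$ and norm $B=s^\alpha$, the least depth of a $(B,\epsilon)$-universal belief network is
$$
\Theta\!\left(\frac{2^s}{s^2\log s}\right).
$$
Here $\log N$ is of order $s$. The rounding argument of Remark 1 would therefore give only the lower bound $\Omega(2^s/s^3)$.

## VI. Conclusions

We have shown that noise in the units limits a network of any depth to $\frac12\log_2(1+B^2)$ bits per weight. For Gaussian noise and strictly increasing activations, this limit is attained. For sigmoid belief networks, we have found the order of the capacity and of the minimax excess risk, as well as the optimal depth under polynomially bounded weights.

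Several questions remain. The exact constant for binary units is unknown. The lower bounds choose the architecture, and Theorem 2 gives no useful rate of convergence because its decoder is large. Unbounded activations and shared weights lie outside the present analysis.

## Appendix

### A. Proof of Proposition 1

The first claim follows from the PAC-Bayesian change of measure [24]. Apply Lemma 2 with $M=1$, and let $\Delta(\xi)$ be the true risk of $q_\xi$ minus its empirical risk. By (2), (3), and the Donsker–Varadhan inequality, for every $\lambda>0$,
$$
\lambda\big(R(\theta)-\hat R(\theta)\big)=\lambda\,\mathbb E_{Q_\theta}\Delta(\xi)\le K_1+\ln\mathbb E_\Pi\, e^{\lambda\Delta(\xi)}.
$$
The right side does not depend on $\theta$. By Jensen's inequality and Hoeffding's lemma, its expectation over the sample is at most $K_1+\lambda^2/(8n)$. Taking $\lambda=\sqrt{8nK_1}$ proves the claim.

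Empirical risk minimization now gives the minimax upper bound for $B\le d$. For $B>d$, use the mixture representation from Section IV-C. Threshold networks have VC dimension $O(d\log d)$ [3], so their expected uniform deviation is $O(\sqrt{d\log d/n})$. The same bound holds for their mixtures.

For the lower bound, take the $n_0\ge cd\log\min\{B,d\}$ inputs stored in Theorem 3, and let $y\in\{0,1\}^{n_0}$. Draw an input $x_i$ uniformly, and give it the label $y_i$ with probability $\frac12+\gamma$, where
$$
\gamma=\min\Big\{\frac14,\sqrt{\frac{n_0}{32n}}\Big\}.
$$
A predictor that agrees with $y$ with average probability $(1+A)/2$ has risk $\frac12-\gamma A$. Some $\theta\in\Theta_B$ achieves $A\ge0.8$.

Flipping one coordinate of $y$ changes the law of the sample by a KL divergence of at most $16n\gamma^2/n_0$. By Pinsker's inequality, the change in total variation is at most $1/2$. For uniformly random $y$, every learning algorithm therefore has $\mathbb E A\le1/2$. Its expected excess risk is at least $0.3\gamma$ for some $y$. $\blacksquare$

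### B. Proof of Proposition 2

*(i)* Put $D=2^s-1$. In its first $D$ coordinates, the probability simplex has volume $1/D!$. A total variation ball of radius $2\epsilon$ lies in an $\ell_1$ ball of radius $4\epsilon$, whose volume is $(8\epsilon)^D/D!$.

An $\epsilon$-cover of a $(B,\epsilon)$-universal model is a $2\epsilon$-cover of the simplex in total variation. Hence $\mathcal N(\epsilon)\ge(8\epsilon)^{-D}\ge\epsilon^{-D/2}$. Theorem 4 gives the claim.

*(ii)* We first compute an arbitrary Boolean function of $j\le s$ bits without noise. Let $b'$ be the largest power of two not exceeding $\log_2m$. Split the argument into a page index, a row index in $\{1,\dots,m\}$, a number $u<m$, and a position $p\le b'$. Pad the argument with zeros if it is too short.

We process the pages one after another. For each page, one layer of AND gates computes the basis vector of the row and the selector of the position. The selector is zero unless the page index matches. Four further layers apply Lemma 4 with $k=m$, and the final OR includes the result of the earlier pages. Values that are needed later are copied from layer to layer. This uses width $O(m)$ and depth
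$$
O\big(1+2^j/(m^2\log m)\big).
$$

We now generate the $s$ output bits in order. Put $\eta_j=\epsilon2^{j-s-2}$. Every probability is within $\eta_j$ of the logistic sigmoid of
$$
\eta_jz-\ln(1/\eta_j)
$$
for some integer $z$ with $0\le z\le\lceil2\eta_j^{-1}\ln(1/\eta_j)\rceil$. Choose such a $z$ for the conditional probability of bit $j$, given each value of the earlier bits.

The number $z$ has $O(s-j+\log(1/\epsilon))=O(s)$ binary digits, and each digit is a Boolean function of the earlier bits. Compute these digits one after another and keep them, which preserves the width $O(m)$. A single logistic unit, with weight norm $O(s)$, then reads the digits and samples bit $j$.

By sequential coupling, this ideal process is within total variation distance $\sum_j\eta_j\le\epsilon/2$ of the target. Its depth is
$$
\sum_{j=1}^sO\big(s-j+\log(1/\epsilon)\big)\Big(1+\frac{2^j}{m^2\log m}\Big)=O\Big(s^2+\frac{2^s\log(1/\epsilon)}{m^2\log m}\Big).
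$$
The term $s^2$ is absorbed because $m\le2^{s/3}$.

It remains to add noise to the deterministic gates, of which there are $2^{O(s)}$. Give each of them margin $\lambda=Cs$. Since $\epsilon\ge2^{-s}$, all their noise variables are smaller than $\lambda$ in absolute value with probability at least $1-\epsilon/2$. On that event, the network follows the ideal process. Every weight vector has norm $O(\lambda m^{3/2})=O(m^{5/2})$. $\blacksquare$
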